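# An Asymptotically Tight Exponent for Linear and Second-Order Cone Decompositions of Concave Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A concave quadratic program with $n$ variables and $m$ linear constraints defining a polytope can be solved by listing the vertices, of which there are at most $2(2em/n)^{n/2}$. We consider decompositions into linear or second-order cone subproblems. Their constraints are chosen before the objective is known, and their affine objectives must reproduce its values at the vertices. For every $\varepsilon>0$, all large $n$ and all $m\geqslant 2n$, we construct a polytope for which every such decomposition has total size at least $(m/n)^{(1/2-\varepsilon)n}$. No complexity hypothesis is used, and $n$ may stay fixed while $m$ grows. If the quadratic term is known in advance to be $-x_1^2$, exact decompositions can still require size $(m/n)^{\Omega(n)}$ for large $n$ and $m/n$. The proof also gives polytopes with $N$ vertices and extension complexity at least $N^{1-\varepsilon}$ in a dimension depending only on $\varepsilon$.

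**Key words:** Concave quadratic program, Decomposition, Extended formulation, Nonnegative rank, Vertex enumeration.

## 1. Introduction

We ask how economically the problem

$$\min\{c'x+x'Cx \mid Ax\leqslant b\} \tag{1.1}$$

can be split into convex subproblems. Here $x\in E^n$, $A$ has $m$ rows, $C$ is symmetric and a prime means transposition. We write $S$ for the feasible region and $q$ for the objective, to which a constant may be added. Logarithms are to base 2. The following is in force in all that follows.

ASSUMPTION 1.1. *(a) $S$ is a nonempty polytope, and (b) $C$ is negative semi-definite.*

Best and Ding [7] replace an indefinite problem of the form (1.1) by at most $m$ problems with one variable fewer, and then repeat the process. Murty [20] builds a similar tree from the facets of $S$. The obstacle to both methods is the number of subproblems. Best and Ding remove some of them by a choice based on $A$ and $C$, and they leave the concave case untreated.

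In the concave case one decomposition is always available, namely one trivial subproblem for each vertex. By McMullen's upper bound theorem [19], for $m\geqslant 2n$ the number of vertices is at most

$$2\binom{m}{\lfloor n/2\rfloor}\leqslant 2\,(2em/n)^{n/2}. \tag{1.2}$$

Thus each variable need cost only a factor of about $\sqrt m$. One might hope to do much better, because a single linear program with auxiliary variables can account for very many vertices at once.

We show that this hope fails in the worst case when the subproblems are linear or second-order cone programs whose constraints depend only on $S$. By Theorem 2.1, the exponent $n/2$ in (1.2) cannot be replaced by $(1/2-\varepsilon)n$ once $n$ is large. This is so even if a small relative error is allowed.

In Section 3 the decomposition may also depend on $C$. Theorem 3.1 shows that an exact decomposition still needs an exponent linear in $n$. This already happens for a single concave square, which is a case of the one-parameter model of [6].

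Earlier evidence of this kind was conditional. Knauer, König and Werner [16] proved that norm maximization over a polytope is W[1]-hard in the dimension. They also excluded running time $m^{o(n)}$ under the Exponential Time Hypothesis; see also [2]. Those results do not determine the coefficient of $n$, and recent preprints report that the hypothesis is false (see [17]). Our bounds are unconditional, but they concern the size of a decomposition and not the running time of arbitrary algorithms.

## 2. Decompositions of the Feasible Region

We first define decompositions and then bound their size in Theorem 2.1. The proof rests on a property of an explicit matrix, Proposition 2.1, which is established in the Appendices.

### 2.1. DECOMPOSITIONS AND THEIR SIZE

Let $\mathcal L=\{(u_0,u_1,u_2)'\mid u_0\geqslant (u_1^2+u_2^2)^{1/2}\}$. A *cone region with $s$ constraints* is a set

$$F=\{z\mid Hz=h,\ \ G_jz+g_j\in\mathcal L,\ \ j=1,\dots,s\}.$$

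The numbers of variables and equations are unrestricted, and the data may be arbitrary real numbers. A linear inequality is one such constraint. A convex quadratic inequality of rank $k$ can be written with at most $k+1$ of them.

A *decomposition* of $S$ consists of cone regions $F_1,\dots,F_K$, together with an index $k(v)$ and a point $z(v)\in F_{k(v)}$ for each vertex $v$ of $S$. If $F_k$ has $s_k$ constraints, the *size* of the decomposition is $\sum_k(s_k+1)$.

The decomposition *solves $q$ with accuracy $\rho$* if there are affine functions $\ell_1,\dots,\ell_K$ such that

$$\ell_{k(v)}(z(v))=q(v)\quad\text{for each vertex } v, \tag{2.1}$$

$$\inf_{F_k}\ell_k\ \geqslant\ \min_S q-\rho\,(\max_S q-\min_S q),\qquad k=1,\dots,K. \tag{2.2}$$

The $\ell_k$ may depend on $q$ in any way. For $\rho=0$ we say that $q$ is solved *exactly*; the least of the $K$ subproblem values is then the optimal value of (1.1).

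For $K=1$ and linear constraints, this is essentially the notion of formulation in [9]. The definition covers vertex enumeration, whose size is at most (1.2). It also covers linearizations by products of constraints, with or without a preliminary subdivision of $S$.

EXAMPLE 2.1. Let $S$ be a product of $\kappa$ polygons with $M$ vertices each. Suppose that $C$ is block diagonal, with one block for each polygon. Give each vertex of each polygon a nonnegative weight, and require the weights of each polygon to sum to one. This single linear program solves all such objectives exactly. Its size is $\kappa M+1$, although $S$ has $M^\kappa$ vertices, and for suitable data all of them are isolated local minimizers. So a lower bound cannot come from counting vertices or local minimizers.

THEOREM 2.1. *For every $\varepsilon>0$ there are constants $n_0$ and $a$ with the following property. For all $n\geqslant n_0$ and $m\geqslant 2n$ there is a polytope $S\subset E^n$, defined by at most $m$ inequalities, such that every decomposition of $S$ which solves all concave quadratic objectives with accuracy $m^{-a}$ has size at least*

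$$(m/n)^{(1/2-\varepsilon)n}.$$

The proof has two ingredients. The first is the factorization principle of Yannakakis [24], in the conic form of [14].

LEMMA 2.1. *Let $F$ be a nonempty cone region with $s$ constraints. There are maps $u_0,\dots,u_s$ from $F$ to $\mathcal L$ such that every affine function $\ell$ which is nonnegative on $F$ satisfies $\ell(z)=\sum_{j=0}^s u_j(z)'v_j$ on $F$, for some $v_0,\dots,v_s\in\mathcal L$.*

*Proof.* Put $u_0(z)=(1,0,0)'$ and $u_j(z)=G_jz+g_j$. Let $z^\circ$ be in the relative interior of $F$.

If $u_j(z^\circ)$ is on the boundary of $\mathcal L$, the smallest face containing it contains all of $u_j(F)$. That face is the origin or a ray. On the affine hull of $F$, the $j$th constraint is then either void or equivalent to nonnegativity of the first coordinate of $u_j(z)$. In the latter case that coordinate is positive at $z^\circ$.

After these replacements, Slater's condition holds in the affine hull of $F$. Since $\mathcal L$ is self-dual, conic duality gives the representation, with $v_0=(\inf_F\ell,0,0)'$. A scalar multiplier $\lambda$ is written as $v_j=(\lambda,0,0)'$. □

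Call a matrix a *cone term* if its entries are $u(\text{row})'v(\text{column})$, with all vectors in $\mathcal L$. Suppose a decomposition has size $s$, and that for each $q$ in some family (2.1) holds with $\ell_k\geqslant-\omega$ on $F_k$. Apply Lemma 2.1 to each $\ell_k+\omega$, and use zero vectors for the vertices with $k(v)\ne k$. This shows that

$$\text{the matrix with entries } q(v)+\omega \text{ is a sum of at most } s \text{ cone terms.} \tag{2.3}$$

The second ingredient is a matrix which needs nearly as many cone terms as it has rows. Let $\beta\geqslant2$, $\Delta$, $\kappa$ and $d$ be positive integers, and let $\sigma>0$. Put

$$\mathcal T_d=\Big\{\sum_{\lambda=1}^d\beta^{-\lambda}\xi_\lambda\ \Big|\ \xi_1,\dots,\xi_d\in\{0,1\}\Big\}\subset[0,1].$$

The matrix $P_{\kappa,d}$ has a row for each of the $2^{\kappa d}$ vectors $t\in\mathcal T_d^\kappa$. It has a column for each pair $(y,\tau)$, where $y$ is an integer vector in $[0,\beta^{d+1}]^\kappa$ and $\tau$ is a multiple of $\sigma$ in $[0,\kappa\beta^{d+1}]$. Its entries are

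$$P_{\kappa,d}(t;y,\tau)=(y't-\tau+\Delta)^2. \tag{2.4}$$

PROPOSITION 2.1. *For each $\varepsilon\in(0,1/8)$ there are positive integers $r,\Delta,\kappa_0$, $\beta\geqslant 2$ and a number $\sigma\in(0,1]$ with the following property. Let $\kappa\geqslant\kappa_0$ be a multiple of $r$, let $d\geqslant1$ and let $0\leqslant\omega\leqslant\sigma^2/2$. If the matrix with entries $P_{\kappa,d}(t;y,\tau)+\omega$ is a sum of $s$ cone terms, then*

$$s\geqslant 2^{(1-8\varepsilon)\kappa d}.$$

The essential point is that $\kappa_0$ does not depend on $d$. Every digit of every coordinate of $t$ contributes a factor of almost 2, although the rank of $P_{\kappa,d}$ stays at most $(\kappa+1)^2$.

*Proof of Theorem 2.1.* It suffices to obtain the exponent $(1/2-5\varepsilon)n$ for $\varepsilon<1/10$. Take the constants of Proposition 2.1. Let $\kappa=r\lfloor n/(2r)\rfloor$, and let $d$ be the largest integer with $2^d\leqslant 2m/n$. Then $d\geqslant2$ and $2^d>m/n$. Define

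$$\Pi=\operatorname{conv}\{(\theta,\theta^2)\mid \theta\in\mathcal T_d\},\qquad S=\Pi^\kappa\times[0,1]^{n-2\kappa}.$$

The polygon $\Pi$ has $2^d$ edges, so $S$ is defined by $\kappa2^d+2(n-2\kappa)\leqslant m$ inequalities.

Let $(t_i,h_i)$ be the coordinates in the $i$th polygon. For each column $(y,\tau)$ of $P_{\kappa,d}$, put

$$q=(y't-\tau+\Delta)^2+y'y\sum_{i=1}^\kappa(h_i-t_i^2). \tag{2.5}$$

This function is concave, because $yy'-(y'y)I$ is negative semi-definite. On $\Pi$ we have $0\leqslant h_i-t_i^2\leqslant1$. Hence on $S$

$$0\leqslant q\leqslant B_1:=(\kappa\beta^{d+1}+\Delta)^2+\kappa^2\beta^{2d+2}.$$

Since $\kappa\leqslant m$ and $2^d\leqslant m$, there is an $a$ depending only on $\varepsilon$ with $m^{-a}B_1\leqslant\sigma^2/2$.

Now let a decomposition of size $s$ solve the objectives (2.5) with accuracy $m^{-a}$. Then (2.3) holds with $\omega=\sigma^2/2$. Each $t\in\mathcal T_d^\kappa$ occurs at a vertex of $S$, and at that vertex (2.5) equals (2.4). For large $n$, Proposition 2.1 therefore gives

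$$s\geqslant 2^{(1-8\varepsilon)\kappa d}\geqslant(m/n)^{(1-8\varepsilon)(n/2-r)}\geqslant(m/n)^{(1/2-5\varepsilon)n}. \qquad\square$$

The *extension complexity* of a polytope is the least number of inequalities defining a polyhedron of which it is a linear image. Equations are not counted. It never exceeds the number of vertices.

COROLLARY 2.1. *(a) For every $\varepsilon>0$ there is a fixed Euclidean space containing polytopes with arbitrarily large numbers $N$ of vertices and with extension complexity at least $N^{1-\varepsilon}$.*

*(b) The correlation polytope $\operatorname{conv}\{xx'\mid x\in\{0,1\}^n\}$ has extension complexity $2^{n-o(n)}$.*

*Proof.* Consider $\operatorname{conv}\{(t,tt')\mid t\in\mathcal T_d^\kappa\}$. All $N=2^{\kappa d}$ of these points are vertices, since $\|t-\bar t\|^2$ is affine in $(t,tt')$ for fixed $\bar t$. Each column of (2.4) is also affine in $(t,tt')$, and it is nonnegative on the polytope. By Lemma 2.1 and Proposition 2.1, the extension complexity is at least $N^{1-8\varepsilon}-1$.

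For (a), rescale $\varepsilon$, fix $\kappa$ and let $d$ grow. For (b), take $d=1$ and $\kappa=r\lfloor n/r\rfloor$. The polytope is then a linear image of the correlation polytope. □

Squares of affine functions were used by Fiorini, Massar, Pokutta, Tiwary and de Wolf [12] to prove a bound $2^{\Omega(n)}$ for the correlation polytope. Kaibel and Weltge [15] obtained $1.5^n$. Applied to (1.1), these bounds do not grow with $m$.

In fixed dimension, the lower bounds known to us are of order $\sqrt N$ [13, 18, 21]. Kwan, Sauermann and Zhao [18] reached $N^{1-o(1)}$, but with a growing dimension $N^{o(1)}$. Theirs is the closest earlier result to Proposition 2.1.

## 3. Decompositions that Depend on the Quadratic Term

The reduction technique of [7] makes use of $C$ as well as $A$. We therefore now fix $C$ and require the decomposition to work only as $c$ varies. The objectives (2.5) are no longer available, because their Hessians vary. Instead we build the products $t_it_j$ into the feasible region.

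The construction is a deformed product in the spirit of [1]. The use of one concave square to enforce many discrete choices goes back to Pardalos and Vavasis [22].

THEOREM 3.1. *There are absolute constants $\gamma>0$ and $n_1$ with the following property. For all $n\geqslant n_1$ and $m\geqslant n_1n$ there is a polytope $S\subset E^n$, defined by at most $m$ inequalities, such that every decomposition of $S$ which solves $c'x-x_1^2$ exactly for all $c\in E^n$ has size at least $(m/n)^{\gamma n}$.*

*Proof.* Apply Proposition 2.1 with $\varepsilon=1/16$, fix an admissible $\kappa$ and put $p=\kappa+\kappa^2$. Let $k=\lfloor n/(p+2)\rfloor$. Let $d_0$ be the largest integer such that $M=2^{\kappa d_0}\leqslant m/(7n)$, and put $d=kd_0$. For large $n_1$ we have $d_0\geqslant1$, $k\geqslant n/(2p+4)$ and $M\geqslant(m/n)^{1/2}$.

Split the $d$ digits into $k$ consecutive runs of length $d_0$. Let $a_{i0},\dots,a_{i,M-1}$ be the members of $\mathcal T_d^\kappa$ which use only digits of the $i$th run. Each $t\in\mathcal T_d^\kappa$ is uniquely a sum $a_{1j_1}+\dots+a_{kj_k}$.

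Regard $w\in E^p$ as a pair $(t,\Theta)$, with $\Theta$ a $(\kappa,\kappa)$ matrix, and define the affine maps

$$\Phi_{ij}(t,\Theta)=(t+a_{ij},\ \Theta+a_{ij}t'+ta_{ij}'+a_{ij}a_{ij}').$$

Applying $\Phi_{1j_1},\dots,\Phi_{kj_k}$ in turn to $0$ produces $(t,tt')$, where $t=\sum_i a_{ij_i}$. All intermediate points lie in $[0,1]^p$.

The variables are $T_i,h_i\in E^1$ and $w_i\in E^p$ for $i=1,\dots,k$. Put $T_0=0$, $w_0=0$ and $\delta=1/(32M)$, and abbreviate $e_{ij}=T_i-\delta T_{i-1}-j$. For each $i$, impose

$$0\leqslant T_i-\delta T_{i-1}\leqslant M-1,\qquad w_i\in[0,1]^p,\qquad h_i\leqslant4M^2,$$

and, for $j=0,\dots,M-1$,

$$h_i\geqslant 2jT_i-j^2+\tfrac34|e_{ij}|+\tfrac1{32}\|w_i-\Phi_{ij}(w_{i-1})\|_\infty . \tag{3.1}$$

These conditions amount to $4pM+2p+3\leqslant7pM$ linear inequalities for each $i$. They define a bounded set $S_0$. On it, $0\leqslant T_i\leqslant2M$, $2\delta T_{i-1}\leqslant1/8$, and the norm in (3.1) is at most 4.

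Let $g_i=h_i-T_i^2+\delta^2T_{i-1}^2$. Since $2jT_i-j^2=T_i^2-(e_{ij}+\delta T_{i-1})^2$, condition (3.1) is the same as

$$g_i\geqslant\tfrac34|e_{ij}|-e_{ij}^2-2\delta T_{i-1}e_{ij}+\tfrac1{32}\|w_i-\Phi_{ij}(w_{i-1})\|_\infty . \tag{3.2}$$

Some $j$ has $|e_{ij}|\leqslant1/2$, and for that $j$ the first three terms on the right sum to at least $|e_{ij}|/8$. Thus $g_i\geqslant0$ on $S_0$. Equality forces $e_{ij}=0$ and $w_i=\Phi_{ij}(w_{i-1})$.

Conversely, given $j_1,\dots,j_k$, define a point by $e_{ij_i}=0$, $w_i=\Phi_{ij_i}(w_{i-1})$ and $g_i=0$. For $j\neq j_i$ we have $|e_{ij}|\geqslant1$, so the right side of (3.2) is at most $-1/8+1/8=0$. Hence the point lies in $S_0$.

It follows that

$$q_0=\sum_{i=1}^k\delta^{2(k-i)}g_i=\sum_{i=1}^k\delta^{2(k-i)}h_i-T_k^2$$

is nonnegative on $S_0$ and has exactly $M^k$ zeros. There is one for each $t\in\mathcal T_d^\kappa$, and at it $w_k=(t,tt')$. The minimizers of a concave function form a union of faces, so these finitely many zeros are vertices.

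For each column $(y,\tau)$, let $f_{y\tau}$ be an affine function of $w_k$ which equals (2.4) when $w_k=(t,tt')$. It is nonnegative at the zeros of $q_0$, and $q_0$ is positive at all other vertices. There are finitely many vertices and columns. So for some $\theta>0$ all the functions $q_0+\theta f_{y\tau}$ are nonnegative at every vertex, and hence on $S_0$. With $x_1=T_k$, each has the form $c'x-x_1^2$ plus a constant.

Let $S$ be the product of $S_0$ with a unit cube, chosen so that $S\subset E^n$. It is defined by at most $7Mn\leqslant m$ inequalities. If an exact decomposition has size $s$, then (2.3) with $\omega=0$ writes $\theta P_{\kappa,d}$ as a sum of at most $s$ cone terms. By Proposition 2.1,

$$s\geqslant2^{\kappa d/2}=M^{k/2}\geqslant(m/n)^{n/(8p+16)}. \qquad\square$$

## 4. Conclusions

For decompositions into linear or second-order cone programs which are fixed by the feasible region, the worst-case size for concave quadratic minimization is $(m/n)^{(1/2+o(1))n}$ as $n$ and $m/n$ tend to infinity. Vertex enumeration attains this exponent. For exact decompositions with the quadratic term fixed at $-x_1^2$, the exponent is still of order $n$, but we have not determined its coefficient.

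The theorems do not cover methods which choose their constraints after seeing the whole objective. Nor do they cover semi-definite subproblems: one semi-definite constraint of order $\kappa+1$ certifies the nonnegativity of all the functions (2.4). The constants $n_0$ and $n_1$ given by the proofs are very large.

## Appendices

Proposition 2.1 is proved in three steps. Appendix A treats a single digit of $r$ coordinates. Appendix B adds up the contributions of all the digits, for sums of nonnegative matrices of rank one. Appendix C passes to cone terms. Throughout, $\varepsilon\in(0,1/8)$ is fixed and $H$ denotes Shannon entropy.

## Appendix A. A single digit

Given positive integers $r$, $L$ and $\Delta$, let $\mathcal X=\{0,1\}^r$ and $\mathcal Y=\{0,\dots,L-1\}^r$. An ordered pair of elements $(\xi,\eta)$, $(\bar\xi,\bar\eta)$ of $\mathcal X\times\mathcal Y$ is a *conflict* if

$$(\xi-\bar\xi)'\bar\eta=-\Delta .$$

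A set $\mathcal E\subset\mathcal X\times\mathcal Y$ is *free* if it contains no conflict. Call $\eta$ *heavy* for $\mathcal E$ if $(\xi,\eta)\in\mathcal E$ for more than $2^{\varepsilon r}$ vectors $\xi$.

LEMMA A.1. *There are $r,L,\Delta$ with $3rL\leqslant2^{\varepsilon r/2}$ such that every free set has at most $2^{-r/\varepsilon}L^r$ heavy vectors.*

*Proof.* Choose $\delta\in(0,1/2)$ with binary entropy at most $\varepsilon/2$. Choose $L$ with $\delta\log L\geqslant2+1/\varepsilon$, and put $\Delta=L!$. Finally, choose $r$ so large that $3rL\leqslant2^{\varepsilon r/2}$ and $(rL)^{2\Delta L+1}\leqslant2^r$.

We use the Sauer–Shelah lemma [23]. It states that a subset of $\{0,1\}^r$ with more than $\sum_{i<k}\binom ri$ elements realizes all $2^k$ patterns on some set of $k$ coordinates. For $k=\lceil\delta r\rceil$ this sum is at most $2^{\varepsilon r/2}$.

Let $\mathcal E$ be free and let $\eta$ be heavy. The product $\xi'\eta$ takes at most $rL$ values. So for some integer $\nu$ the set

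$$\mathcal E(\eta,\nu)=\{\xi\mid(\xi,\eta)\in\mathcal E,\ \xi'\eta=\nu\}$$

has more than $2^{\varepsilon r/2}$ elements. It therefore realizes all patterns on a set $I$ of $\lceil\delta r\rceil$ coordinates. Label $\eta$ by $\nu$, by $I$, and by its entries outside $I$. There are at most $rL\,2^rL^{(1-\delta)r}$ labels.

Let $\eta$ and $\bar\eta$ have the same label, so that $\bar\eta-\eta$ vanishes outside $I$. Suppose that $\bar\eta-\eta$ has at least $\Delta L$ negative entries. Then some value $-g$, with $1\leqslant g<L$, occurs at least $\Delta$ times. Since $g$ divides $\Delta$, we may select exactly $\Delta/g$ of these coordinates.

Take $\xi\in\mathcal E(\eta,\nu)$ equal to 1 on the selected coordinates and to 0 on the rest of $I$. Then $\xi'\bar\eta=\nu-\Delta$. For any $\bar\xi\in\mathcal E(\bar\eta,\nu)$, the pair $(\xi,\eta)$, $(\bar\xi,\bar\eta)$ is a conflict, which is impossible.

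Thus $\bar\eta-\eta$ has fewer than $\Delta L$ negative entries. By symmetry it has fewer than $\Delta L$ positive entries. So at most $(rL)^{2\Delta L}$ vectors share a label, and the number of heavy vectors is at most

$$(rL)^{2\Delta L+1}2^rL^{(1-\delta)r}\leqslant2^{2r}L^{-\delta r}L^r\leqslant2^{-r/\varepsilon}L^r. \qquad\square$$

Fix these $r$, $L$ and $\Delta$. If $(X,Y)$ has distribution $\pi$ on $\mathcal X\times\mathcal Y$, define

$$\Psi(\pi)=H(X\mid Y)+\varepsilon\,(H(Y)-r\log L),\qquad \Gamma(\pi)=\sum_{\text{conflicts}}\big(\pi(\xi,\eta)\,\pi(\bar\xi,\bar\eta)\big)^{1/2}.$$

LEMMA A.2. *There is a constant $K_0$, depending only on $\varepsilon$, such that $\Psi(\pi)\leqslant3\varepsilon r+K_0\Gamma(\pi)$ for all $\pi$.*

*Proof.* Suppose first that $\Gamma(\pi)=0$, so that the support of $\pi$ is free. Let $w$ be the probability that $Y$ is heavy for this support. By the definition of a heavy vector and Lemma A.1,

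$$H(X\mid Y)\leqslant\varepsilon r+wr,\qquad H(Y)\leqslant1+r\log L-wr/\varepsilon .$$

Hence $\Psi(\pi)\leqslant\varepsilon r+\varepsilon\leqslant2\varepsilon r$.

Both $\Psi$ and $\Gamma$ are continuous on the simplex of distributions. The set on which $\Psi\geqslant3\varepsilon r$ is compact, and $\Gamma$ does not vanish on it. So $\Gamma$ is bounded away from zero there. Since $\Psi\leqslant r$ everywhere, the lemma follows. □

## Appendix B. Adding up the digits

We now fix the remaining parameters of the matrix (2.4). Put

$$K_1=25(rL+\Delta+5)(2L)^{2r}.$$

Let $\sigma$ be the reciprocal of a positive integer, chosen so that $K_0K_1\sigma\leqslant\varepsilon r$. Let $\beta=6rL/\sigma$.

The argument below treats the index of a term in a factorization as a random variable, following Braverman and Moitra [10] and Braun and Pokutta [8]. Conditioning on an initial part of one input and a final part of the other is taken from [3]. The Cauchy–Schwarz step is a form of the cut-and-paste argument of [4]. What has to be added is a treatment of the products between different digits of the same coordinate, and this is the purpose of (B.1).

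LEMMA B.1. *Let $\kappa$ be a multiple of $r$ with $\log\kappa+3\log\beta\leqslant\varepsilon\kappa$, and let $d\geqslant1$. Suppose that $P_{\kappa,d}\leqslant\hat P\leqslant P_{\kappa,d}+\sigma^2$ entrywise, and that*

$$\hat P(t;y,\tau)=\sum_{j=1}^Ru_j(t)\,v_j(y,\tau)$$

*with nonnegative scalars $u_j(t)$ and $v_j(y,\tau)$. Then $\log R\geqslant(1-7\varepsilon)\kappa d$.*

*Proof.* **Step 1. A random entry.** Split the $\kappa$ coordinates into groups of $r$. A *position* is a pair $p=(i,\lambda)$, where $i$ is a group and $1\leqslant\lambda\leqslant d$. Order the $\kappa d/r$ positions lexicographically.

Choose all $X_p\in\mathcal X$ and $Y_p\in\mathcal Y$ uniformly and independently, and write $X$ and $Y$ for the two sequences. Define the $i$th groups of $t$ and $y$ by

$$t^{(i)}=\sum_{\lambda=1}^d\beta^{-\lambda}X_{(i,\lambda)},\qquad y^{(i)}=\sum_{\mu=1}^d\beta^{\mu}Y_{(i,\mu)}.$$

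Since $\beta>L$, these vectors determine their digits. Put $\tau=\sigma\lfloor y't/\sigma\rfloor$. Then $t$ is a row, $(y,\tau)$ is a column, and $\hat P(t;y,\tau)\geqslant\Delta^2\geqslant1$. Finally, choose $J\in\{1,\dots,R\}$ with

$$\Pr(J=j\mid X,Y)=\frac{u_j(t)v_j(y,\tau)}{\hat P(t;y,\tau)}\leqslant u_j(t)v_j(y,\tau).$$

**Step 2. Isolating one position.** The product $y't$ is the sum of the terms $\beta^{\mu-\lambda}X_{(i,\lambda)}'Y_{(i,\mu)}$. Fix a position $p$. Let $f_p$ be the sum of the terms whose $Y$-position is after $p$. Let $g_p$ be the sum of those other terms whose $X$-position is before $p$. Thus $f_p$ is a function of $(X,Y_{>p})$, and $g_p$ is a function of $(X_{<p},Y)$.

Each remaining term has $Y$-position at most $p$ and $X$-position at least $p$, so it belongs to the group of $p$. One of these terms is $X_p'Y_p$. The others sum to at most $rL((1-1/\beta)^{-2}-1)\leqslant6rL/\beta=\sigma$. Therefore, for all values of the digits,

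$$y't=f_p+g_p+X_p'Y_p+e_p,\qquad0\leqslant e_p\leqslant\sigma. \tag{B.1}$$

Put

$$\alpha_p=\lfloor f_p/\sigma\rfloor,\qquad Z_p=(X_{<p},Y_{>p}),\qquad W_p=(Z_p,\alpha_p,J).$$

Let $\pi_p$ be the conditional distribution of $(X_p,Y_p)$ given $W_p$.

**Step 3. A lower bound for $\sum_p\mathbb E\,\Psi(\pi_p)$.** Since $W_p$ is a function of $(J,X,Y_{>p})$, the chain rule gives

$$\sum_pH(Y_p\mid W_p)\geqslant\sum_pH(Y_p\mid J,X,Y_{>p})=H(Y\mid J,X)\geqslant\kappa d\log L-\log R. \tag{B.2}$$

Next suppose that $Y$, $\tau$ and $X_{<p}$ are given. Then $g_p$ is known, and $X_p'Y_p$ has at most $rL$ possible values. For each of them, (B.1) confines $f_p$ to an interval of length $2\sigma$. So $\alpha_p$ has at most $3rL\leqslant2^{\varepsilon r}$ possible values, and

$$H(X_p\mid Y_p,W_p)\geqslant H(X_p\mid J,Y,\tau,X_{<p},\alpha_p)\geqslant H(X_p\mid J,Y,\tau,X_{<p})-\varepsilon r .$$

The variable $\tau$ has at most $\kappa\beta^{d+2}$ values, and by the hypothesis on $\kappa$ this is at most $2^{\varepsilon\kappa d}$. Summing over $p$, we obtain

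$$\sum_pH(X_p\mid Y_p,W_p)\geqslant H(X\mid J,Y,\tau)-\varepsilon\kappa d\geqslant(1-2\varepsilon)\kappa d-\log R. \tag{B.3}$$

By (B.2), (B.3) and the definition of $\Psi$,

$$\sum_p\mathbb E\,\Psi(\pi_p)\geqslant(1-2\varepsilon)\kappa d-(1+\varepsilon)\log R. \tag{B.4}$$

**Step 4. Conflicts are rare.** We show that

$$\mathbb E\,\Gamma(\pi_p)\leqslant K_1\sigma\quad\text{for each }p. \tag{B.5}$$

Fix a value of $Z_p$. In this step all probabilities are conditional on that value, and $t$ and $y$ range over the vectors of Step 1 consistent with it. The vectors $t$ and $y$ are still independent. Moreover, $f_p$ now depends only on $t$, and $g_p$ only on $y$.

Fix an integer $\alpha$ and put $w_\alpha=\Pr(\alpha_p=\alpha)$. Let $\mathcal A(\xi)$ be the set of rows $t$ with $X_p=\xi$ and $\alpha_p=\alpha$. Let $\mathcal B(\xi,\eta)$ be the set of columns $(y,\tau)$ with $Y_p=\eta$ and

$$|\sigma\alpha+g_p+\xi'\eta-\tau|\leqslant2\sigma .$$

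For each $y$, at most five values of $\tau$ qualify. Define

$$U_j(\xi)=\sum_{t\in\mathcal A(\xi)}\Pr(t)\,u_j(t),\qquad V_j(\xi,\eta)=\sum_{(y,\tau)\in\mathcal B(\xi,\eta)}\Pr(y)\,v_j(y,\tau).$$

If the random row lies in $\mathcal A(\xi)$ and $Y_p=\eta$, then by (B.1) the random column lies in $\mathcal B(\xi,\eta)$. Hence

$$Q_j(\xi,\eta):=\Pr(X_p=\xi,\ Y_p=\eta,\ \alpha_p=\alpha,\ J=j)\leqslant U_j(\xi)V_j(\xi,\eta). \tag{B.6}$$

Now take any $t\in\mathcal A(\xi)$ and any $(y,\tau)\in\mathcal B(\bar\xi,\bar\eta)$. By (B.1),

$$y't-\tau=(\xi-\bar\xi)'\bar\eta+(f_p-\sigma\alpha)+e_p+(\sigma\alpha+g_p+\bar\xi'\bar\eta-\tau).$$

The last three terms have total absolute value at most $4\sigma$. Summing the entries of $\hat P$ over these rows and columns, with weights $\Pr(t)\Pr(y)$, gives

$$\sum_jU_j(\xi)V_j(\bar\xi,\bar\eta)\leqslant5w_\alpha\Big[\big(|(\xi-\bar\xi)'\bar\eta+\Delta|+4\sigma\big)^2+\sigma^2\Big]. \tag{B.7}$$

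The bracket never exceeds $(rL+\Delta+5)^2$, and for a conflict it equals $17\sigma^2$. So for a conflict, (B.6), (B.7) and the Cauchy–Schwarz inequality yield

$$\begin{aligned}\sum_j\big(Q_j(\xi,\eta)Q_j(\bar\xi,\bar\eta)\big)^{1/2}&\leqslant\Big(\sum_jU_j(\xi)V_j(\bar\xi,\bar\eta)\Big)^{1/2}\Big(\sum_jU_j(\bar\xi)V_j(\xi,\eta)\Big)^{1/2}\\&\leqslant25\,w_\alpha\,\sigma\,(rL+\Delta+5).\end{aligned}$$

Sum over $\alpha$ and average over $Z_p$. The left side becomes $\mathbb E\,(\pi_p(\xi,\eta)\pi_p(\bar\xi,\bar\eta))^{1/2}$, while the $w_\alpha$ sum to one. There are at most $(2L)^{2r}$ conflicts, so (B.5) follows.

**Step 5. Comparison.** By Lemma A.2, (B.5) and the choice of $\sigma$, we have $\mathbb E\,\Psi(\pi_p)\leqslant4\varepsilon r$ at each of the $\kappa d/r$ positions. With (B.4) this gives $(1+\varepsilon)\log R\geqslant(1-6\varepsilon)\kappa d$. Hence $\log R\geqslant(1-7\varepsilon)\kappa d$. □

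## Appendix C. Cone terms

We use the following result of Ben-Tal and Nemirovski [5]. There is an absolute constant $c_0\geqslant1$ such that for each $\zeta\in(0,1/2]$ some cone $\mathcal K$ with

$$\mathcal L\subset\mathcal K\subset\{u\mid(u_1^2+u_2^2)^{1/2}\leqslant(1+\zeta)u_0\}$$

is the projection of a cone defined by at most $c_0\log(1/\zeta)$ homogeneous linear inequalities. The rescaling in the next proof is a simple case of an idea in [11].

LEMMA C.1. *Let $G$ be a cone term with $N$ rows and entries at most $B$, and let $\zeta\in(0,1/2]$. There is a sum $\hat G$ of at most $c_0\log(1/\zeta)$ nonnegative matrices of rank at most one such that $G\leqslant\hat G\leqslant G+\zeta NB$ entrywise.*

*Proof.* Write the entries of $G$ as $u'v$, and let $\bar u$ be the sum of the $N$ vectors $u$ belonging to the rows. If $\bar u$ is on the boundary of $\mathcal L$, all these vectors lie on one ray, and $\hat G=G$ will do.

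Otherwise some linear automorphism $\Lambda$ of $\mathcal L$ maps $\bar u$ to $(1,0,0)'$. Replace each $u$ by $\Lambda u$ and each $v$ by $(\Lambda')^{-1}v$. This leaves $G$ unchanged and keeps all vectors in $\mathcal L$. Now $u_0\leqslant1$ for each row. For each column, $v_0$ is the column sum of $G$, so $v_0\leqslant NB$.

Let $\hat G$ have entries $u'v+\zeta u_0v_0$. The stated inequalities hold. For fixed $v\in\mathcal L$, this expression is a linear function of $u$ which is nonnegative on $\mathcal K$. By Farkas' lemma it is a nonnegative combination of the slacks of the inequalities which describe $\mathcal K$ as a projection. Evaluating the slacks at one fixed preimage of each $u$ gives the required sum. □

*Proof of Proposition 2.1.* Take $r$, $\Delta$, $\sigma$ and $\beta$ as in Appendices A and B. Put $N=2^{\kappa d}$. We may assume that $s\leqslant N$.

Cone terms are nonnegative, so each of the $s$ terms has entries at most $B=(\kappa\beta^{d+1}+\Delta)^2+1$. Apply Lemma C.1 to each of them with $\zeta=\sigma^2/(2N^2B)$, and add the results. Since $\omega\leqslant\sigma^2/2$ and $s\zeta NB\leqslant\sigma^2/2$, the sum $\hat P$ satisfies

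$$P_{\kappa,d}\leqslant\hat P\leqslant P_{\kappa,d}+\sigma^2 .$$

It is a sum of $R\leqslant c_0s\log(1/\zeta)\leqslant c_1s\kappa d$ nonnegative matrices of rank at most one, where $c_1$ depends only on $\varepsilon$.

Choose $\kappa_0$ so large that, for all $\kappa\geqslant\kappa_0$ and $d\geqslant1$, we have $\log\kappa+3\log\beta\leqslant\varepsilon\kappa$ and $c_1\kappa d\leqslant2^{\varepsilon\kappa d}$. Lemma B.1 then gives

$$s\geqslant2^{-\varepsilon\kappa d}R\geqslant2^{(1-8\varepsilon)\kappa d}. \qquad\square$$
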